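# The Sharp Convergence Horizon of Relaxed Greedy Randomized Kaczmarz for Ill-Conditioned Doubly-Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

On a doubly-noisy $m\times n$ linear system, the relaxed greedy randomized Kaczmarz (RGRK) method reaches only a neighborhood of the solution. Zhang, Zeng and Zhang bounded this convergence horizon in terms of $\tilde\sigma_{\min}$, the least nonzero singular value of a row submatrix. We find the best possible bound of this type, up to absolute constants, for full-column-rank matrices with unit rows, $m>n\ge6$ and sufficiently small $\tilde\sigma_{\min}$. The result covers every relaxation parameter $\theta\in[0,1]$ and every list of bounds on the equation errors. For example, if $\ell$ equations are wrong by at most $\delta$ each, the worst limiting mean squared error has order
$$\big(n+\min\{\sqrt{n\ell},\,n/\theta\}\big)\,\delta^2/\tilde\sigma_{\min}^2,$$
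whereas the earlier bound has the factor $m^2\ell$. The second term comes from systems on which RGRK starts at the exact solution and drifts arbitrarily farther from it than randomized Kaczmarz does. For RGRK with signal averaging, we show that the factor $m^2/N$ can be replaced by $n/N$, under mild conditions and up to a logarithmic term, and by nothing of smaller order.

## 1 Introduction

Consider a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
with solution $\hat x=A^\dagger b$. In the doubly-noisy setting, the available data are
$$\tilde A=A+E,\qquad \tilde b=b+\varepsilon .\tag{1.2}$$
The vector $r=\tilde b-\tilde A\hat x=\varepsilon-E\hat x$ lists the errors of the noisy equations at $\hat x$. For an iterative method applied to (1.2), we call
$$\mathcal H=\limsup_{k\to\infty}\mathbb E\|x_k-\hat x\|^2$$
its convergence horizon. In this introduction, $\tilde A$ has unit rows and full column rank.

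For the randomized Kaczmarz (RK) method [14], Bergou et al. [3] proved that
$$\mathcal H\le\|r\|^2/\sigma_{\min}^2(\tilde A).\tag{1.3}$$
Zhang, Zeng and Zhang [15] studied the relaxed greedy randomized Kaczmarz (RGRK) method of Bai and Wu [2], whose greediness is set by $\theta\in[0,1]$. Iterating the recursion in their Theorem 3.1 gives
$$\mathcal H\le m^2\|r\|^2/\tilde\sigma_{\min}^2(\tilde A).\tag{1.4}$$
They also proposed RGRK with signal averaging (RGRK-SA), which works with the mean of $N$ measurements and gains a factor $1/N$ in the noise term.

The factor $m^2$ in (1.4) passes directly into the number of measurements that the theory asks for. It is therefore natural to ask how far (1.4) can be improved, and whether the true horizon depends on $\theta$.

To state the answer, order the equations so that
$$|r_i|\le\delta_i,\qquad \delta_1\ge\dots\ge\delta_m\ge0,\qquad\delta_1>0 .\tag{1.5}$$
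Let $K=\min\{m,\lfloor n/\theta^2\rfloor\}$, with $K=m$ for $\theta=0$, and put
$$Q=\Big(\frac1n\sum_{i=1}^{K}\delta_i^4\Big)^{1/4},\qquad h=\delta_1+Q .\tag{1.6}$$
We prove that, for $m>n\ge6$ and all sufficiently small $s$, the largest horizon of RGRK under (1.5) and $\tilde\sigma_{\min}(\tilde A)=s$ satisfies
$$c\,\frac{nh^2}{s^2}\ \le\ \sup\mathcal H\ \le\ C\,\frac{nh^2}{s^2}\tag{1.7}$$
with absolute constants $c,C>0$. Thus the horizon is governed by the largest error and by a truncated $4$-norm of the errors. The table gives the resulting coefficients of $s^{-2}$, up to constants.

| Noise | Bound (1.4) | Sharp order |
|---|---|---|
| Euclidean norm at most $1$ | $m^2$ | $n$ |
| $\ell\ge1$ errors, each at most $1$ | $m^2\ell$ | $n+\min\{\sqrt{n\ell},n/\theta\}$ |
| all errors at most $1$ | $m^3$ | $\min\{\sqrt{mn},n/\theta\}$ |

### 1.1 Contributions

(i) We prove the upper bound in (1.7). It needs only one well-conditioned row submatrix of full column rank (Theorem 3.1).

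(ii) We prove the matching lower bound for every $\theta$ and every list (1.5) (Theorem 4.1). The main construction applies when $\theta$ is small and many equations are noisy. It shows that RGRK can turn bounded fluctuations into a steady drift along a direction that occurs only in *exact* equations. On these systems, with $m,n,\theta$ fixed and $x_0=\hat x$, the ratio of the horizons of RGRK and RK is unbounded (Remark 4.2).

(iii) We transfer both bounds to RGRK-SA (Theorem 5.1). In the worst case it needs order $n$ times as many measurements as suffice for RK.

### 1.2 Organization

Section 2 discusses earlier work and fixes notation. Section 3 proves the upper bound, and Section 4 constructs the matching examples. Section 5 treats signal averaging, and Section 6 concludes.

## 2 The related work

### 2.1 The greedy sampling methods

RGRK [2] contains the greedy randomized Kaczmarz method [1] at $\theta=1/2$ and Motzkin's maximal residual method at $\theta=1$. Nutini et al. [13] analyzed greedy rules on consistent systems through a maximum-norm condition number.

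Apart from [15], the closest result is due to Haddock and Needell [7]. They showed that the squared error of Motzkin's method decreases as long as it exceeds $25m\|r\|_\infty^2/\sigma_{\min}^2$. They also observed that the method keeps returning to a corrupted equation. Our elementary example in Section 4.1 makes this observation quantitative for all $\theta$.

### 2.2 The convergence horizons

The horizon of RK was bounded by Needell [12] for noise in $b$, and in [3, 4, 6] for doubly-noisy systems. Those analyses rely on sampling probabilities that do not depend on the iterate. For arbitrary row choices the iterates remain bounded [11], but this fact does not give the size of the horizon. We know of no earlier matching lower bound for RGRK.

Our proofs use three standard tools:

- exponential drift estimates, as in Hajek [8];
- the maximum-norm argument for chaotic relaxation [5];
- the perturbed test function method of stochastic averaging [9].

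The main example is modeled on a noise-driven ratchet, a mechanism known from physics [10].

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\tilde a_i^T$ for the rows of $\tilde A$, and $\tilde A_I$ for the submatrix with rows in $I$. The least nonzero singular value among all $\tilde A_I$ is $\tilde\sigma_{\min}(\tilde A)$. For $\tilde A$ of full column rank, let
$$\kappa(\tilde A)=\min\Big\{\frac{|I|}{\sigma_{\min}^2(\tilde A_I)}:\operatorname{rank}\tilde A_I=n\Big\}\le\min\Big\{\frac{n}{\tilde\sigma_{\min}^2(\tilde A)},\frac{m}{\sigma_{\min}^2(\tilde A)}\Big\}.\tag{2.1}$$
If the rows have norm at most $1$, then $\kappa(\tilde A)\ge n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The upper bound for RGRK

We first recall the method.

> **Algorithm 1 (RGRK [2, 15]).** Given $\tilde A,\tilde b,x_0$ and $\theta\in[0,1]$, repeat for $k=0,1,\dots$
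>
> 1. Compute $y_i=(\tilde a_i^Tx_k-\tilde b_i)/\|\tilde a_i\|$ for all $i$. If they all vanish, keep $x_k$ forever.
> 2. Define $\tau>0$ by $\tau^2=\theta\max_iy_i^2+(1-\theta)\|\tilde Ax_k-\tilde b\|^2/\|\tilde A\|_F^2$, and let $\mathcal U=\{i:|y_i|\ge\tau\}$.
> 3. Draw $i\in\mathcal U$ with probability $\|\tilde a_i\|^2y_i^2/Z$, where $Z=\sum_{j\in\mathcal U}\|\tilde a_j\|^2y_j^2$.
> 4. Set $x_{k+1}=x_k-y_i\tilde a_i/\|\tilde a_i\|$.

A maximum dominates a weighted mean. Hence $\mathcal U$ contains every index that maximizes $|y_i|$, and
$$\tau^2\ge\theta\max_iy_i^2,\qquad\tau^2\ge\|\tilde Ax_k-\tilde b\|^2/\|\tilde A\|_F^2.\tag{3.1}$$
In the next theorem we allow row norms below $1$, because averages of unit rows need not be unit.

**Theorem 3.1.** *Let $\tilde A$ have full column rank and row norms in $[\frac12,1]$, and assume (1.5). For every $\theta\in[0,1]$ and every $x_0$, Algorithm 1 satisfies*
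$$\mathcal H\le Ch^2\big(\kappa(\tilde A)+\ln m\big).$$

*Proof.* Put $V_k=\exp\big(\|x_k-\hat x\|^2/(4h^2)\big)$ and $w_i=\|\tilde a_i\|^2$. A step on row $i$ changes the squared error by
$$\Delta_i=-y_i^2-2y_ir_i/\|\tilde a_i\|\le-y_i^2+4|y_i|\delta_i\le4\delta_i^2.\tag{3.2}$$
Let $\psi_i=4h^2(e^{\Delta_i/(4h^2)}-1)$. If $|y_i|\ge8\delta_i$, then $\Delta_i\le-y_i^2/2$, and so $\psi_i\le-\frac14\min\{y_i^2,h^2\}$. For the remaining rows we use $\psi_i\le8\delta_i^2$. With
$$W=\sum_{i\in\mathcal U}w_iy_i^2\min\{y_i^2,h^2\},\qquad\mathcal B=\{i\in\mathcal U:|y_i|<8\delta_i\},$$
this gives
$$\sum_{i\in\mathcal U}w_iy_i^2\psi_i\le-\frac W4+1536\sum_{i\in\mathcal B}\delta_i^4.\tag{3.3}$$

Let $I$ attain the minimum $\kappa=\kappa(\tilde A)$ in (2.1), and put $\Lambda=\big(|I|^{-1}\sum_{i\in I}y_i^2\big)^{1/2}$. Suppose first that $\Lambda\ge256h$. We claim that the right side of (3.3) is at most $-W/8$.

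If $\tau\ge\Lambda/2$, then $\mathcal B$ is empty and the claim holds. If $\tau<\Lambda/2$, the indices $i\in I$ with $|y_i|\ge\Lambda/2$ belong to $\mathcal U$, and their values $y_i^2$ sum to at least $\frac34n\Lambda^2$. Hence
$$W\ge\tfrac3{16}n\Lambda^2h^2\ge8\cdot1536\,nh^4 .$$
For $i>K$ we have $\delta_i^4\le nh^4/K\le2\theta^2h^4$, while $\tau\ge256\sqrt\theta\,h$ by (3.1). Thus $\mathcal B\subset\{1,\dots,K\}$ and $\sum_{i\in\mathcal B}\delta_i^4\le nh^4$. This proves the claim.

By (3.1), $\tau^2\ge\Lambda^2/(4m)$, so $W/Z\ge\min\{\tau^2,h^2\}\ge h^2/m$. Therefore
$$\mathbb E[V_{k+1}\mid x_k]\le\Big(1-\frac1{32m}\Big)V_k .$$

Now suppose that $\Lambda<256h$. Then $\|x_k-\hat x\|\le\sqrt\kappa\,(\Lambda+\delta_1)\le257h\sqrt\kappa$, and (3.2) gives $V_{k+1}\le e^{1+257^2\kappa/4}$. Combining the two cases,
$$\mathbb EV_{k+1}\le\Big(1-\frac1{32m}\Big)\mathbb EV_k+e^{1+257^2\kappa/4}.$$
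Hence $\limsup_k\mathbb EV_k\le32m\,e^{1+257^2\kappa/4}$, and Jensen's inequality finishes the proof. ∎

**Remark 3.1.** (i) By (2.1), the upper bound in (1.7) holds whenever $s^2\ln m\le n$. In particular, it holds for all $s$ when $m\le e^n$.

(ii) Taking $\delta_i=|r_i|$ gives $h\le2\|r\|_4\le2\|r\|$. Under the condition in (i), the factor $m^2$ in (1.4) may therefore be replaced by $Cn$, for every $\theta$.

(iii) For unit rows and $\theta=1$, the selected row has $|y_i|\ge\|x_k-\hat x\|/\sqrt\kappa-\delta_1$ and $\Delta_i\le|y_i|(2\delta_1-|y_i|)\le\delta_1^2$. For any $t>0$, the squared error thus drops by at least $t^2$ whenever $\|x_k-\hat x\|\ge(3\delta_1+t)\sqrt\kappa$. This gives $\mathcal H\le(9\kappa+1)\delta_1^2$, to be compared with the constant $25$ in [7]. Remark 4.1 shows that $9$ is optimal.

## 4 The lower bound for RGRK

Our main result shows that the bound $Cnh^2/\tilde\sigma_{\min}^2$ cannot be improved for any $\theta$ or any list of error bounds.

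**Theorem 4.1.** *Let $m>n\ge6$, $\theta\in[0,1]$, and $\delta_1\ge\dots\ge\delta_m\ge0$ with $\delta_1>0$. For every $s>0$ that is sufficiently small in terms of these data, there are a full-column-rank matrix $A$ with unit rows and $\tilde\sigma_{\min}(A)=s$, a solution $\hat x$, and noise with $E=0$ and $|\varepsilon_i|\le\delta_i$, such that Algorithm 1 started at $x_0=0$ satisfies*
$$\mathcal H\ge c\,\frac{nh^2}{s^2}.$$

The two terms of $h=\delta_1+Q$ require different examples.

### 4.1 One noisy equation

The first example prevents the method from making progress.

**Lemma 4.1.** *Let $m>n\ge3$, $s\in(0,1]$ and $\delta>0$. There are a full-column-rank matrix $A$ with unit rows and $\tilde\sigma_{\min}(A)=s$, and a vector $\hat x$, with the following property. If $E=0$, $\varepsilon=(t,0,\dots,0)$ with $|t|\ge\delta$, and $x_0=0$, then for all $\theta$ and $k$,*
$$\|x_k-\hat x\|^2\ge\frac{(n-1)\delta^2}{4s^2}.$$

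*Proof.* Choose a square matrix $B$ of order $n-1$ whose rows are unit vectors with pairwise inner products $-(1-s^2)/(n-2)$. The least eigenvalue of $BB^T$ is $s^2$, with the all-ones eigenvector $\mathbf 1$. Let the first two rows of $A$ equal $e_n^T$. Fill the other rows with those of $(B\ \ 0)$, using each at least once. By interlacing, and because repeating a row cannot decrease a nonzero singular value, $\tilde\sigma_{\min}(A)=s$.

Take $\hat x=(\frac\delta2B^{-1}\mathbf 1,0)$, so that $\|\hat x\|^2=(n-1)\delta^2/(4s^2)$. At each of the points $0$ and $te_n$, the first two residuals have magnitudes $|t|$ and $0$ in some order, and all others have magnitude $\delta/2$. The mean squared residual exceeds $\delta^2/4$. By (3.1), only the row with residual $|t|$ belongs to $\mathcal U$. The iterates therefore alternate between $0$ and $te_n$. ∎

**Remark 4.1.** With the same matrix, take $\varepsilon=(\delta,-\delta,\dots,-\delta)$ and $\hat x=((3\delta-t)B^{-1}\mathbf 1,\delta)$, where $0<t<\delta$. Motzkin's method alternates between $0$ and $2\delta e_n$, so $\mathcal H\ge(3\delta-t)^2(1-1/n)\kappa(A)$. The constant $9$ in Remark 3.1(iii) thus cannot be lowered.

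### 4.2 Many noisy equations

Stalling cannot produce the term $Q$ when $Q$ is much larger than $\delta_1$. The row with the largest residual is always a candidate, so residuals far above the noise level are eventually reduced and must be rebuilt. We rebuild them with a five-dimensional subsystem, called a *cell*.

Fix $\omega\in(0,\frac1{20}]$ and $\alpha\in(0,\frac12]$. Write a point of $\mathbb R^5$ as $x=(p,w,v_1,v_2,z)$, and put
$$\pi(x)=\big(\omega w+\sqrt{1-\omega^2}\,v_1,\ v_2\big),\qquad d_1=(1,0),\quad d_{2,3}=\big(-\tfrac12,\pm\tfrac{\sqrt3}2\big).$$
A cell is specified by a nonempty finite list of *slopes* $\beta_j\in\{\frac14,\frac18,\frac1{16},\dots\}$, with repetitions allowed. It has three kinds of equations.

- **Drivers.** For each slope, the equations $\sqrt{1-\beta_j^2}\,p+\beta_jw=\beta_j$ and $p=0$. We regard the latter as a driver of slope $0$.
- **Reset.** The equation $w=0$.
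- **Ratchet.** The three equations $\langle c_i,x\rangle:=\sqrt{1-\alpha^2}\,\langle d_i,\pi(x)\rangle+\alpha z=0$.

All rows are unit vectors. The exact solution is $\hat x=0$, and the right-hand sides $\beta_j$ are the only noise. We use the variables
$$g=1-w,\qquad\rho=\sqrt{p^2+g^2},\qquad u=\pi(x)/\omega+g\,d_1\in\mathbb R^2,\qquad S=\alpha z .$$
The vector $u$ depends only on $v_1,v_2$, so driver and reset steps leave $u$ and $S$ unchanged. A driver of slope $\beta$ has residual $y=\sqrt{1-\beta^2}\,p-\beta g$. Its step projects $(p,g)$ onto a line through the origin and lowers $\rho^2$ by $y^2$. A reset step sets $g=1$.

The idea is as follows. Resets raise $g$ to $1$, and the drivers quickly pull it back towards $0$. The ratchet rows see these short pulses in the proportions $(-1,\frac12,\frac12)$. These numbers sum to zero, so RK has no drift in $z$. Under RGRK the mean step on a row is proportional to the *cube* of its residual, and the cubes do not sum to zero. We will prove that $|S|$ is then at least a constant for most of the time, so that $|z|$ has order $1/\alpha$.

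We begin with bounds that hold for any order of projections.

**Lemma 4.2.** *Along every sequence of projections onto the equations of a cell, started at $0$,*
$$|p|\le\tfrac12,\qquad\rho\le2,\qquad\|u\|\le17,\qquad|S|\le3\omega,\qquad\|x\|^2\le10+z^2 .$$
*All residuals are at most $3$ in magnitude, and the ratchet residuals are at most $1$.*

*Proof.* Write $x=X+Y$, where $X$ is the sum of the driver and reset steps and $Y=\sum_i\lambda_ic_i$ is the sum of the ratchet steps. We prove by induction that
$$\|X\|\le3,\qquad|p|\le\tfrac12,\qquad|\lambda_i|\le\omega/\alpha^2,\qquad|\lambda_i-\lambda_j|\le12\omega.\tag{4.1}$$

A step on $c_i$ sets
$$\lambda_i=\tfrac12(1-3\alpha^2)(\lambda_j+\lambda_l)-\langle X,c_i\rangle,\qquad\{i,j,l\}=\{1,2,3\},$$
where $|\langle X,c_i\rangle|\le3\omega$. Hence $|\lambda_i|\le\omega/\alpha^2$ and $|\lambda_i-\frac12(\lambda_j+\lambda_l)|\le6\omega$, so (4.1) is preserved.

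By (4.1), $\|\sum_i\lambda_id_i\|\le12\omega$. Thus $Y$ has $p$-coordinate $0$ and a $w$-coordinate $t$ with $|t|\le12\omega^2\le0.03$. Consider $X'=X-(0,1)$ in the $(p,w)$-plane. Initially, and after a reset, $X'=(p,-1-t)$ has norm at most $\frac32$. After a step on a driver row $a$ of slope $\beta$,
$$X'=\ell a^\perp-\beta t\,a,$$
where $a^\perp$ is a unit vector orthogonal to $a$ and the coordinate $\ell$ is unchanged by the step.

We include in the induction the claim that $|\ell|\le\frac32$. It is clear if $X$ has not yet been updated, or was last updated by a reset or by a driver of the same slope. Otherwise, $X$ was last updated by a driver of a slope $\beta'\ne\beta$. The angle $\phi$ between the two rows satisfies $\beta'/2\le|\beta-\beta'|\le\phi\le1$. Therefore
$$|\ell|\le\tfrac32\cos\phi+0.03\,\beta'\sin\phi\le\tfrac32-\tfrac12\phi^2+0.06\,\phi^2\le\tfrac32 .$$
After the step, $|p|\le1.53\beta\le\frac12$ and $\|X'\|\le1.51$. This closes the induction.

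The stated bounds follow from $\rho\le\|X'\|+0.03$, $\|\pi(x)\|\le15\omega$, $\|(v_1,v_2)\|\le12\omega$ and $S=\alpha^2\sum_i\lambda_i$. ∎

For $n\ge6$, a *cell system* consists of $n_0=\lfloor(n-1)/5\rfloor$ cells on disjoint coordinates, with common $\omega$ and $\alpha$. It is completed to $m$ rows by equations that set one of the remaining coordinates to zero, each such coordinate being used at least once. When $x_0=0$, these extra rows always have residual zero.

**Lemma 4.3.** *The matrix $A$ of a cell system has full column rank. If all parameters except $\alpha$ are fixed and $\alpha$ is sufficiently small, then $\tilde\sigma_{\min}(A)=\sqrt3\,\alpha$.*

*Proof.* The matrix is block diagonal, and the extra rows have nonzero singular values at least $1$. It suffices to consider one cell. Its rows span $\mathbb R^5$. Since $\sum_id_i=0$,
$$\sum_ic_ic_i^T=\tfrac32(1-\alpha^2)\pi^T\pi+3\alpha^2e_ze_z^T .$$
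A submatrix containing all three ratchet rows therefore has the singular value $\sqrt3\alpha$. Its other nonzero singular values stay bounded away from zero as $\alpha\to0$.

Any two ratchet rows are independent modulo the $(p,w)$-plane, even at $\alpha=0$. So every other submatrix has constant rank for $\alpha\in[0,\frac12]$, and its nonzero singular values also stay bounded away from zero. ∎

The next proposition establishes the drift.

**Proposition 4.1.** *There are absolute constants $\omega,\zeta>0$, $L\ge1$ and $\eta\in(0,\frac1{10}]$ with the following property. Suppose that each cell of a cell system has at most $q$ slopes, and that*
$$L\le\sum_j\beta_j^4\le L+1\ \text{ in each cell},\qquad q\theta^2\le\eta,\qquad qn\le\eta m.\tag{4.2}$$
*Then, for all sufficiently small $\alpha$, Algorithm 1 started at $x_0=\hat x=0$ satisfies*
$$\mathcal H\ge\frac{n_0\zeta^2}{2\alpha^2}.$$

*Proof.* We choose $\omega$ small, then $L$ large, and then $\zeta$ and $\eta$ small. The constants $c,C$ below do not depend on these choices.

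Fix a cell. Let $J=1$ if it has had a ratchet step since its last reset (or since the start, if there has been no reset), and $J=0$ otherwise. For a function $F$ of the iterate and $J$, define
$$\mathcal LF=\sum_{i\in\mathcal U}y_i^2\,(F^{(i)}-F),$$
where $F^{(i)}$ is the value after a step on row $i$. The conditional mean increment of $F$ is $\mathcal LF/Z$.

By Lemma 4.2, $Z\le9m$. A pair of drivers and the reset row cannot all have residuals below $\beta_j/3$ in magnitude, so $Z\ge\beta_j^2/9$. Neither bound depends on $\alpha$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-\zeta,\zeta]$ and equal to $0$ outside $[-2\zeta,2\zeta]$. For an integer $T\ge\alpha^{-4}$, put
$$\mathcal A(F)=\frac1T\sum_{k<T}\mathbb E\,\frac{\chi(S_k)F_k}{Z_k}.$$
We claim that
$$\mathcal A(1)\to0\quad\text{as }\alpha\to0,\text{ uniformly in }T\ge\alpha^{-4}.\tag{4.3}$$
Granting this, for small $\alpha$ every cell satisfies
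$$\frac1T\sum_{k<T}\mathbb P(|S_k|\le\zeta)\le9m\,\mathcal A(1)\le\frac12 .$$
Since $\|x_k\|^2\ge\sum_{\text{cells}}S_k^2/\alpha^2$, the proposition follows by letting $T\to\infty$.

Suppose that (4.3) fails. Take a sequence of pairs $(\alpha,T)$ with $\alpha\to0$ along which $\mathcal A(1)$ is bounded away from zero, and write $[F]=\mathcal A(F)/\mathcal A(1)$. This is an expectation under a probability measure on states with $|S|\le2\zeta$. All terms $o(1)$ refer to this sequence.

*Step 1: two balance identities.* A ratchet step changes $S$ by $-\alpha^2y_i$, and other steps leave it unchanged. If $F$ is bounded along the iteration, uniformly in $\alpha$, then summing the increments of $\chi(S)F$ gives $\mathcal A(\mathcal LF)=O(\alpha^2+1/T)$. Thus
$$[\mathcal LF]=o(1).\tag{4.4}$$
By Lemma 4.2, this applies to every function $F$ used below.

A ratchet step changes the bounded function $\int_0^S\chi$ by $-\alpha^2\chi(S)y_i+O(\alpha^4)$. Summing and dividing by $\alpha^2T$ gives
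$$\Big[\sum_{\text{ratchet }i\in\mathcal U}y_i^3\Big]=o(1).\tag{4.5}$$

*Step 2: the threshold is small.* For any cell, let $D$ be the sum of $y_i^4$ over its drivers in $\mathcal U$. The drivers contribute $-D$ to $\mathcal L\rho^2$, and the other four rows contribute at most $C$. By (4.4), $[D]\le C$ in every cell.

Lemma 4.2 and the Cauchy–Schwarz inequality give
$$\tau^4\le162\,\theta^2+\frac2m\sum_{i=1}^my_i^4\le162\,\theta^2+\frac2m\sum_{\text{cells}}\big(D+2q\tau^4+84\big).$$
By (4.2), the terms with $\tau^4$ on the right can be absorbed on the left. For $\nu=q^{1/4}\tau\ge\tau$, we obtain
$$[\nu]\le[\nu^4]^{1/4}\le C\eta^{1/4}.\tag{4.6}$$

Call an error *negligible* if its magnitude is at most $C'(\zeta+\eta^{1/4})+o(1)$, where $C'$ depends only on $\omega$ and $L$. Finitely many such errors occur below. We choose $\zeta$ and $\eta$ so that each is eventually at most $L^{-3}$, and we denote each by $\mathrm{err}$. By (4.6), omitting the condition $i\in\mathcal U$ for the reset and ratchet rows causes only negligible errors. From now on, all variables refer to the fixed cell.

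*Step 3: the size of the pulses.* The two drivers belonging to $\beta_j$ have residuals $y_j$ and $p$, and $\beta_j\rho\le2|p|+|y_j|$. Hence
$$D\ge L\rho^4/81-2\nu^4 .$$
In particular, $D\ge L\rho^4/162$ whenever $\rho\ge5\nu$.

Let $F=\rho^\gamma G$, where $\gamma\in\{\frac12,1\}$ and $G\in[0,C]$ is unchanged by driver steps. A driver step lowers $F$ by at least $Fy_i^2/(4\rho^2)$. Treating $\rho\ge5\nu$ and $\rho<5\nu$ separately, we get
$$\text{driver part of }\mathcal LF\ \le\ -cL\rho^2F+CL\nu.\tag{4.7}$$
For $F=\rho$, the other four rows contribute at most $C$. Then (4.4) gives
$$[\rho^3]\le C/L.\tag{4.8}$$

For a bound in the opposite direction, use $F=\rho^2$ again. The reset contributes $(1-g)^2(1-g^2)\ge1-C|g|$, and the ratchet rows contribute at least $-12\omega$. Therefore
$$[D]\ge1-CL^{-1/3}-12\omega+\mathrm{err}\ge\tfrac12 .$$
Only driver steps change $p$, and such a step changes $p^2$ by at most $-y^2-2\beta gy$. Since $2|y|^3t\le\frac12y^4+\frac{27}2t^4$ for $t\ge0$,
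$$\mathcal Lp^2\le-\tfrac12D+\tfrac{27}2(L+1)g^4 .$$
Thus $[g^4]\ge c/L$. As $|g|\le\rho\le2$, the quantity $\Gamma=[|g|^3]$ satisfies
$$c/L\le\Gamma\le C/L.\tag{4.9}$$

*Step 4: the response of the ratchet.* Put $\xi_i=\langle u-gd_1,d_i\rangle$. On the support of $[\cdot]$, the ratchet residuals are $y_i=\omega\xi_i+O(\zeta+\alpha^2)$. A step on $c_i$ changes $g$ by at most $\omega|y_i|$, and it replaces $u$ by
$$u-\frac{y_i}{\omega}\sqrt{1-\alpha^2}\,\operatorname{diag}(1-\omega^2,1)\,d_i .$$
For a function $f$ on $\mathbb R^2$ with Lipschitz constant at most $C$, define
$$\mathcal Gf(u,g)=\sum_{i=1}^3\xi_i^2\big(f(u-\xi_id_i)-f(u)\big).$$
Apply (4.4) to $f(u)$ and divide by $\omega^2$. Also divide (4.5) by $\omega^3$. This gives
$$\big|[\mathcal Gf]\big|\le C\omega^2\big([\|u\|^3]+\Gamma\big)+\mathrm{err},\qquad\Big[\sum_{i=1}^3\xi_i^3\Big]=\mathrm{err}.\tag{4.10}$$

Take $f(u)=\|u\|$. Since $\sum_i\langle u,d_i\rangle^4=\frac98\|u\|^4$, we have $\mathcal Gf(u,0)\le-\frac9{16}\|u\|^3$. The function $\mathcal Gf$ is continuous and positively homogeneous of degree $3$. Compactness of the unit sphere therefore gives
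$$\mathcal Gf(u,g)\le-\tfrac12\|u\|^3+C|g|^3 .$$
For small $\omega$, (4.9) and (4.10) now imply
$$[\|u\|^3]\le C\Gamma\le C/L.\tag{4.11}$$

*Step 5: the pulses are positive and seldom coincide with large $u$.* Initially and after each reset, $(p,g)$ lies in the cone $\{g\ge|p|\}$. Driver steps preserve this cone. Hence $g\ge0$ whenever $J=0$.

Apply (4.4) and (4.7) to $F=\rho J$. A reset does not increase $F$. Up to negligible errors, the ratchet rows contribute at most $C(\rho+\|u\|)^3$. By (4.8) and (4.11), $L[\rho^3J]\le C/L$, and so
$$[g^3]\ge\Gamma-2[\rho^3J]\ge\Gamma-CL^{-2}.\tag{4.12}$$

Next apply (4.4) and (4.7) to $F=(\rho\|u\|)^{1/2}$. The reset contributes at most $C\|u\|^{1/2}$. Up to negligible errors, the ratchet rows again contribute at most $C(\rho+\|u\|)^3$. Since $[\|u\|^{1/2}]\le CL^{-1/6}$ by (4.11),
$$\big[\,|g|^{5/2}\|u\|^{1/2}\big]\le\big[\rho^{5/2}\|u\|^{1/2}\big]\le CL^{-7/6}.\tag{4.13}$$

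*Step 6: the cubes cannot balance.* For $u$ with polar angle $\vartheta$, let
$$f(u)=\frac{\sum_i\langle u,d_i\rangle^3}{\sum_i\langle u,d_i\rangle^2}=\frac{\|u\|}2\cos3\vartheta,\qquad f(0)=0 .$$
This function is Lipschitz. It vanishes on each line $d_i^\perp$, and $f(td_i)=t/2$ for all real $t$. Put $\Psi=\sum_i\xi_i^3+\mathcal Gf$. By (4.10) and (4.11),
$$|[\Psi]|\le C\omega^2\Gamma+\mathrm{err}.\tag{4.14}$$

If $g=0$, then $u-\xi_id_i\in d_i^\perp$, and so
$$\Psi(u,0)=\sum_i\xi_i^3-f(u)\sum_i\xi_i^2=0 .$$
If $u=0$, then $(\xi_1,\xi_2,\xi_3)=(-g,g/2,g/2)$, and so
$$\Psi(0,g)=\tfrac12\sum_i\xi_i^3=-\tfrac38g^3 .$$
Thus $\Psi+\frac38g^3$ is continuous, is positively homogeneous of degree $3$, and vanishes when $u=0$ or $g=0$. By compactness, for each $t>0$ there is a constant $C_t$, depending only on $t$, such that
$$\big|\Psi+\tfrac38g^3\big|\le t\big(\|u\|^3+|g|^3\big)+C_t|g|^{5/2}\|u\|^{1/2}.$$
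Take averages, use (4.11)–(4.14), and divide by $\Gamma\ge c/L$. The result is
$$\tfrac38\le C(t+\omega^2)+CC_tL^{-1/6}+CL^{-1}.$$
This is false once $t$ and $\omega$ are small and $L$ is large. Hence (4.3) holds. ∎

*Proof of Theorem 4.1.* Let $C_0=(2^{14}L/\eta)^{1/4}$. If $Q<C_0\delta_1$, then $h\le(1+C_0)\delta_1$, and Lemma 4.1 with $t=\delta=\delta_1$ gives the result.

Suppose that $Q\ge C_0\delta_1$. Then $K/n\ge C_0^4$. The integer $q=\lfloor\eta K/n\rfloor$ satisfies
$$q\ge\frac{\eta K}{2n},\qquad q\theta^2\le\eta,\qquad qn\le\eta m .$$
Distribute the indices $1,\dots,qn_0$ cyclically among the $n_0$ cells. Since the $\delta_i$ are nonincreasing, the sums of $\delta_i^4$ in any two cells differ by at most $\delta_1^4$. The mean of these sums is at least $qnQ^4/K\ge\eta Q^4/2$. Each sum is therefore at least $\eta Q^4/4$.

Put $M=(\eta/(64L))^{1/4}Q$, so that $\delta_1/M\le\frac14$. Round each positive assigned value $\delta_i/M$ down to a power of two, $\beta_i$. Every cell then has $\sum\beta_i^4\ge L$. Discard indices until each sum lies in $[L,L+1]$.

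The cells use at most $n_0(2q+4)\le2\eta m$ rows, so they can be completed to a cell system satisfying (4.2). Number the rows so that the noisy driver with slope $\beta_i$ is row $i$, and multiply the right-hand side by $M$. Then $|\varepsilon_i|\le\delta_i$ for all $i$. This scaling multiplies the iterates by $M$ and leaves the sampling probabilities unchanged.

Take $\alpha=s/\sqrt3$. For small $s$, Lemma 4.3 and Proposition 4.1 give $\tilde\sigma_{\min}(A)=s$ and
$$\mathcal H\ge\frac{3n_0\zeta^2M^2}{2s^2}\ge c\,\frac{nh^2}{s^2}.\qquad∎$$

**Remark 4.2.** RK shows no such drift. In a cell, the three ratchet residuals sum to $3\alpha z$, and each is at most $1$ in magnitude by Lemma 4.2. Under uniform sampling,
$$\mathbb Ez_{k+1}^2\le\Big(1-\frac{6\alpha^2}m\Big)\mathbb Ez_k^2+\frac{3\alpha^2}m .$$
Starting from $x_0=\hat x=0$, this gives $\mathbb Ez_k^2\le\frac12$. By Lemma 4.2, $\mathbb E\|x_k-\hat x\|^2\le11n_0$ for all $k$ and $\alpha$. On the systems of Proposition 4.1, the horizon of RGRK therefore exceeds that of RK by a factor of at least $c/\alpha^2$. This factor is unbounded already for $n=6$, one fixed $m$, and any fixed $\theta$ below an absolute constant.

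## 5 The horizon under signal averaging

We use the measurement model of [15]. The pairs $(A^j,b^j)=(A+E^j,b+\varepsilon^j)$, $j=1,\dots,N$, are independent, identically distributed and unbiased. Each $A^j$ has unit rows, and
$$\mathbb E\|E^j\|_F^2=\sigma_E^2,\qquad\mathbb E\|\varepsilon^j\|^2=\sigma_\varepsilon^2 .$$
RGRK-SA is Algorithm 1 applied to the means $\bar A=A+\bar E$ and $\bar b=b+\bar\varepsilon$. Its horizon $\mathcal H$, computed conditionally on the measurements, is a random variable.

**Theorem 5.1.** *Let $\theta\in[0,1]$ and $N\ge1$.*

*(i) Suppose that $A$ has full column rank and row norms at least $\frac34$. There is an event $\Omega$ of probability at least $1-16\kappa(A)\sigma_E^2/(nN)$ such that, for every $x_0$,*
$$\mathbb E[\mathcal H\,1_\Omega]\le C\big(\kappa(A)+\ln m\big)\frac{\sigma_E^2\|\hat x\|^2+\sigma_\varepsilon^2}{N}.$$

*(ii) Let $m,n,\delta_1,\dots,\delta_m$ and $s$ be as in Theorem 4.1. There is a full-column-rank system with unit rows and $\tilde\sigma_{\min}(A)=s$, measured with $E^j=0$ and centered Gaussian vectors $\varepsilon^j$ satisfying $\operatorname{Var}\varepsilon_i^j\le\delta_i^2$, on which RGRK-SA started at $0$ has*
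$$\mathbb E\mathcal H\ge c\,\frac{nh^2}{Ns^2}.$$
*The entries of each $\varepsilon^j$ may be correlated.*

*Proof.* (i) Let $\Omega=\{\|\bar E\|_F^2\le n/(16\kappa(A))\}$. Since $\mathbb E\|\bar E\|_F^2=\sigma_E^2/N$, Markov's inequality gives the stated probability.

The rows of $A$ and $\bar A$ are means of unit vectors, so their norms are at most $1$ and $\kappa(A)\ge n$. On $\Omega$, the rows of $\bar A$ therefore have norms in $[\frac12,1]$. A set $I$ attaining $\kappa(A)$ has $\sigma_{\min}(A_I)\ge\sqrt{n/\kappa(A)}$. Hence $\sigma_{\min}(\bar A_I)\ge\frac34\sigma_{\min}(A_I)$ and $\kappa(\bar A)\le2\kappa(A)$ on $\Omega$.

Apply Theorem 3.1 with $\delta_i$ equal to the ordered magnitudes of the entries of $r=\bar\varepsilon-\bar E\hat x$, letting $\delta_1\to0$ if $r=0$. The claim follows from $h\le2\|r\|$ and $\mathbb E\|r\|^2\le2(\sigma_E^2\|\hat x\|^2+\sigma_\varepsilon^2)/N$.

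(ii) Let $\varepsilon$ be the noise vector constructed for Theorem 4.1. Put $\varepsilon^j=\gamma_j\varepsilon$, with independent standard normal variables $\gamma_j$. Their mean $\bar\gamma$ has variance $1/N$.

For a cell system, the iterates are multiplied by $\bar\gamma$, so the expected horizon is divided by $N$. In the other case, use Lemma 4.1 with $\delta=\delta_1/\sqrt N$. It applies on the event $|\bar\gamma|\ge N^{-1/2}$, which has probability greater than $0.3$. ∎

**Remark 5.1.** Iterating [15, Theorem 4.1] gives a horizon with the factor $m^2/N$. By (2.1), part (i) has the factor $n/N$, up to the logarithmic term. Part (ii) with $\delta_1=\sigma_\varepsilon$ and $\delta_2=0$ shows that this order is optimal. To reach an expected horizon of $t^2$, RGRK-SA can require
$$N\ge c\,\frac{n\sigma_\varepsilon^2}{s^2t^2}$$
measurements, whatever the value of $\theta$. By (1.3), $N\ge\sigma_\varepsilon^2/(s^2t^2)$ suffices for RK on the same averaged system.

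## 6 Conclusions

For full-column-rank matrices with unit rows, $m>n\ge6$ and small $\tilde\sigma_{\min}$, the worst convergence horizon of RGRK has order
$$\frac1{\tilde\sigma_{\min}^2}\Big(n\delta_1^2+\Big(n\sum_{i\le\min\{m,\,n/\theta^2\}}\delta_i^4\Big)^{1/2}\Big).$$
The first term is attained when one noisy equation stalls the method. The second is attained when residual-dependent sampling carries the iterates away from the exact solution. In this worst-case sense, lowering $\theta$ can make the horizon larger. Signal averaging divides both lower bounds by $N$ but does not remove the factors that depend on $n$ and $\theta$.

We have not optimized the constants, and the second term dominates only when $\theta$ is small and many equations are noisy. Our example for that term uses errors that are aligned across equations. Whether independent errors can cause a drift of the same order remains open.

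## References

[1] Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. *SIAM J. Sci. Comput.*, 40:A592–A606, 2018.

[2] Z.-Z. Bai and W.-T. Wu. On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. *Appl. Math. Lett.*, 83:21–26, 2018.

[3] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma. A note on the randomized Kaczmarz algorithm for solving doubly noisy linear systems. *SIAM J. Matrix Anal. Appl.*, 45, 2024.

[4] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma. Where have all the Kaczmarz iterates gone? arXiv:2510.08563, 2025.

[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

[6] Y. Gan and G. Wu. On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems. arXiv:2608.22259, 2026.

[7] J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. *BIT Numer. Math.*, 59:387–401, 2019.

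[8] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14:502–525, 1982.

[9] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[10] M. O. Magnasco. Forced thermal ratchets. *Phys. Rev. Lett.*, 71:1477–1481, 1993.

[11] R. Meshulam. On products of projections. *Discrete Math.*, 154:307–310, 1996.

[12] D. Needell. Randomized Kaczmarz solver for noisy linear systems. *BIT Numer. Math.*, 50:395–403, 2010.

[13] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms. In *Proc. UAI*, 2016.

[14] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15:262–278, 2009.

[15] L. Zhang, J. Zeng and H. Zhang. Relaxed greedy randomized Kaczmarz with signal averaging for solving doubly-noisy linear systems. arXiv:2603.29372, 2026.
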